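# The Exact Last-Iterate Cost of Low-Precision Model Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing parameters, momentum and gradient accumulators in low precision saves memory, but every write adds a rounding error. The existing convex guarantee for this scheme, LPMM, concerns an average of the iterates that the algorithm never stores. We determine the error of the stored iterate under the same assumptions. For long runs with exact gradients, we find the minimax error **exactly**, over a class containing all nonnegative learning-rate and momentum schedules, including adaptive ones. Its leading term is $\frac18L\sigma_p^2\ln T$, where $L$ is the smoothness constant, $\sigma_p^2$ the parameter quantization variance and $T$ the number of steps. No schedule removes this logarithm, even when $T$ is known. A Nesterov schedule on the same three buffers is optimal up to constants at every horizon. For the unmodified algorithm, we sharpen the original bound and add a last-iterate guarantee.

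## 1 Introduction

The memory needed to train a model grows with its number of parameters. *Training Neural Networks with Low-Precision Model Memory* (Anonymous; the "LPMM paper") reduces this cost by quantizing three buffers:

1. the **gradient accumulator**, with error variance $\sigma_g^2$;
2. the **momentum**, with error variance $\sigma_m^2$;
3. the **parameters**, with error variance $\sigma_p^2$.

The first two errors are multiplied by the learning rate. The third enters at full size however small the step is.

Let $\alpha$ be the learning rate, $\beta$ the momentum factor, $N$ the number of microbatches, $\sigma^2$ the sampling variance and $R$ the initial distance to the minimizer. Put $\eta=\alpha N/(1-\beta)$. For $\eta\le N/((N+2)L)$, Theorem 1 of the LPMM paper bounds the expected error of the averaged iterate by

$$\frac{R^2}{2T}\Big(\frac1\eta+\frac{\beta L}{1-\beta}\Big)+\eta\Big(\frac{\sigma^2+\sigma_g^2}{N}+\frac{\sigma_m^2}{2N^2}\Big)+\frac{(1+2\beta^2)\sigma_p^2}{2\eta(1-\beta)^2}.\tag{1}$$

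This leaves two questions. First, the algorithm returns its last iterate, about which (1) says nothing. Second, the attainable accuracy is unknown. The last term of (1) vanishes as $\alpha N\to\infty$, but the step-size condition excludes that limit.

In this work, we answer both questions. Our main result is a pair of upper and lower bounds for the last iterate. With exact gradients, they coincide for every $T\ge 2R^2/(3\sigma_p^2)$. They also show that the best error over all schedules and horizons is

$$\tfrac14L\sigma_p^2\big(\ln(R/\sigma_p)+O(1)\big)\qquad(R\ge\sigma_p).$$

We then obtain an accelerated rate for shorter runs, and a bound for constant $\alpha,\beta$ that implies (1).

## 2 Related Work

**Low-Precision Optimization.** Li et al. (2017), Li & De Sa (2019) and Yang et al. (2019) study SGD with stochastically rounded weights. ECO (Nikdan et al., 2026) feeds the rounding error into the momentum and bounds the smallest expected squared gradient norm. We study the final objective value of optimizers that, like LPMM, discard this error.

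**Last-Iterate Upper Bounds.** Shamir & Zhang (2013) lose a logarithm relative to averaging. For gradient noise, horizon-dependent steps remove it (Jain et al., 2019; Liu & Zhou, 2024), as does increasing momentum (Sebbouh et al., 2021). Treating rounding as gradient noise in Liu & Zhou's analysis already gives $O(LR^2/T+L\sigma_p^2\ln T)$ without momentum. Our contribution is the exact value and the proof that no schedule improves it. We use Shamir & Zhang's suffix averages and the moving comparator of Zamani & Glineur (2025).

**Last-Iterate Lower Bounds.** Logarithmic losses are known for standard schedules on nonsmooth objectives (Harvey et al., 2019; Li et al., 2022) and for unknown horizons (Kornowski & Shamir, 2026). Beretta et al. (2026) give sharp dimension-dependent rates for constant-step stochastic subgradient descent. Our lower bound uses a smooth objective and allows a known horizon, momentum and adaptive steps. It builds on the maximum-type function of Harvey et al. and on the orthogonal-gradient constructions of Drori (2017) and Drori & Taylor (2020).

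**Step Sizes and Acceleration.** Recursively defined steps approaching $2/L$ are known for noiseless gradient descent (Teboulle & Vaisbourd, 2023; Rotaru et al., 2024; Grimmer et al., 2024). We claim no novelty for our step sequence or its noiseless rate. Our accelerated schedule draws on Lan (2012) and on the trade-off between acceleration and error accumulation in Devolder et al. (2013).

## 3 Scheduled Training with Low-Precision Model Memory

### 3.1 Optimization Framework

We minimize $f:\mathbb R^d\to\mathbb R$ using minibatch gradients $\nabla\tilde f$ and random quantizers $Q_g,Q_m,Q_p$.

> **Algorithm 1: Scheduled LPMM.** Start from $\theta_0$ and $m_0=0$. For $t=1,\dots,T$:
>
> 1. Set $g_{t,0}=0$. For $i=1,\dots,N$, set $g_{t,i}=Q_g(g_{t,i-1}+\nabla\tilde f(\theta_{t-1}))$.
> 2. Set $m_t=Q_m(\beta_tm_{t-1}+g_{t,N})$.
> 3. Set $\theta_t=Q_p(\theta_{t-1}-\alpha_tm_t-\alpha'_tg_{t,N})$.
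>
> Return $\theta_T$.

The original LPMM-SGDM has $\alpha_t=\alpha$, $\beta_t=\beta$ and $\alpha'_t=0$. The coefficient $\alpha'_t$ permits Nesterov momentum and is used only in Theorem 2.

### 3.2 Conic Optimizers

For lower bounds we give the optimizer exact gradients and unlimited exact state. An optimizer $\theta_t=Q_p(\theta_{t-1}-U_t)$ is **conic** if its cumulative updates satisfy

$$U_1+\dots+U_t=\sum_{j<t}h_{t,j}\nabla f(\theta_j),\qquad h_{t,j}\ge0.\tag{2}$$

The coefficients may depend on $T$, the problem constants, private randomness, and all past iterates, values and gradients.

When only the parameters are quantized, this class contains Algorithm 1 with any nonnegative schedule. It also contains long steps, restarts, multiple momentum buffers, norm clipping and adaptive scalar learning rates.

## 4 Convergence Theory

### 4.1 Assumptions

We use the five assumptions of the LPMM paper. Every sample and quantization uses fresh randomness.

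1. *(Convexity)* $f$ is convex and attains its minimum $f_*$ at $\theta_*$.
2. *(Smoothness)* $\nabla f$ is $L$-Lipschitz.
3. *(Sampling)* $\nabla\tilde f(\theta)$ has mean $\nabla f(\theta)$ and variance at most $\sigma^2$.
4. *(Unbiasedness)* $\mathbb EQ_a(x)=x$ for $a\in\{g,m,p\}$.
5. *(Quantization variance)* $\mathbb E\|Q_a(x)-x\|^2\le\sigma_a^2$ for $a\in\{g,m,p\}$.

The LPMM paper also requires a unique minimizer. Our upper bounds do not need this, and imposing it does not change the minimax results (Appendix A.4). Throughout, $\|\theta_0-\theta_*\|\le R$, with $R,\sigma_p>0$ and $T\ge1$.

### 4.2 The Exact Minimax Error

The gradient and momentum errors enter through the single quantity

$$\bar\sigma^2=\frac{\sigma^2+\sigma_g^2}{N}+\frac{\sigma_m^2}{N^2}.$$

**Lemma 1.** *Let $\zeta_t=g_{t,N}/N-\nabla f(\theta_{t-1})$. Let $N\zeta'_t$ and $e_t$ be the errors of $Q_m$ and $Q_p$ at step $t$. Conditionally on the first $t-1$ steps, $\zeta_t,\zeta'_t,e_t$ are centered and pairwise uncorrelated, and*

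$$\mathbb E\|\zeta_t\|^2+\mathbb E\|\zeta'_t\|^2\le\bar\sigma^2,\qquad\mathbb E\|e_t\|^2\le\sigma_p^2.$$

Next, let $\rho_0=2$, and for $n\ge1$ let $\rho_n\in(0,1)$ solve

$$\rho_n=\rho_{n-1}(1-\rho_n)^2.\tag{3}$$

The sequence begins $2,\ \frac12,\ 2-\sqrt3$. Write $\Sigma_T=\sum_{n=0}^{T-1}\rho_n$.

**Lemma 2.** *We have $\frac2{4n+1}\le\rho_n\le\frac2{3n+1}$ and $\Sigma_T=\frac12\ln T+O(1)$.*

Define the minimax error $\mathcal V_T=\inf\sup\mathbb E[f(\theta_T)-f_*]$. The infimum is over conic optimizers. The supremum is over dimensions, objectives, starting points and quantizers $Q_p$ satisfying the assumptions with constants $L,R,\sigma_p$.

**Theorem 1.**

*(a) Under Assumptions 1–5, Algorithm 1 with $\beta_t=\alpha'_t=0$ and $\alpha_t=(2-\rho_{T-t+1})/(NL)$ satisfies*

$$\mathbb E[f(\theta_T)-f_*]\le\frac L4\big(\rho_TR^2+\Sigma_T\sigma_p^2\big)+\frac{\Sigma_T\bar\sigma^2}{L}.\tag{4}$$

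*(b) For every $d\ge2T+2$ there are an admissible objective, starting point and quantizer, with $\|Q_p(x)-x\|\le\sigma_p$ always, on which every run of every conic optimizer satisfies*

$$f(\theta_T)-f_*\ge\frac L4\Big(\min\big\{\rho_TR^2,\ \sqrt{\rho_T}\,R\sigma_p\big\}+\Sigma_T\sigma_p^2\Big).\tag{5}$$

*Consequently, whenever $\rho_TR^2\le\sigma_p^2$, and in particular for $T\ge2R^2/(3\sigma_p^2)$,*

$$\boxed{\ \mathcal V_T=\frac L4\big(\rho_TR^2+\Sigma_T\sigma_p^2\big).\ }$$

The optimal method in this regime uses no momentum, so momentum cannot improve the worst case by any amount. Moreover, the lower bound grows with $T$, which limits the accuracy attainable at any horizon.

**Corollary 1.** *For $R\ge\sigma_p$, we have $\inf_T\mathcal V_T=\frac14L\sigma_p^2\big(\ln(R/\sigma_p)+O(1)\big)$, with an absolute implied constant.*

### 4.3 Shorter Horizons

Momentum does help when $T\ll R^2/\sigma_p^2$. For $0<\gamma\le1/L$, $0\le h\le\frac12$ and $1\le t\le T$, define

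$$H_t=1+h\min\{t-1,T-t\},\qquad W_t=H_t^2+\sum_{j=t+1}^TH_j.$$

Set $\beta_1=\beta_{T+1}=0$ and use

$$\beta_{t+1}=\frac{W_{t+1}}{W_t}\cdot\frac{H_t-1}{H_{t+1}}\ \ (1\le t<T),\qquad\alpha_t=\frac{\gamma\beta_{t+1}}N,\qquad\alpha'_t=\frac\gamma N.\tag{6}$$

**Theorem 2.** *Let $s=\max\{\sigma_p,RT^{-3/2}\}$, $\gamma=s/(Ls+\bar\sigma)$ and $h=R/(2sT^{3/2})$. Under Assumptions 1–5, Algorithm 1 with schedule (6) satisfies*

$$\mathbb E[f(\theta_T)-f_*]\le16\Big[\frac{LR^2}{T^2}+(\bar\sigma+L\sigma_p)\Big(\frac R{\sqrt T}+\sigma_p\ln(eT)\Big)\Big].\tag{7}$$

*Moreover, for all $T,L,R,\sigma_p$, up to absolute constants,*

$$\mathcal V_T\asymp\frac{LR^2}{T^2}+\frac{L\sigma_pR}{\sqrt T}+L\sigma_p^2\ln(eT).\tag{8}$$

Thus, once $N$ is large enough that $\bar\sigma\le L\sigma_p$, three quantized buffers match the order of the best conic optimizer with exact gradients and unlimited state.

### 4.4 Constant Learning Rate and Momentum

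Finally, we return to the algorithm analyzed in (1). Put $\Delta=f(\theta_0)-f_*$ and

$$\nu=\frac{\eta\bar\sigma^2}2+\frac{\sigma_p^2}2\Big(\frac1\eta+\frac{\beta L}{1-\beta}\Big).$$

**Theorem 3.** *Under Assumptions 1–5, for $\beta\in[0,1)$ and $0<\eta\le1/L$, LPMM-SGDM satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[f(\theta_t)-f_*]\le\frac{R^2}{2\eta T}+\frac{\beta\Delta}{(1-\beta)T}+\nu,\tag{9}$$

$$\mathbb E[f(\theta_T)-f_*]\le\frac{R^2}{\eta T}+\frac{8\Delta}{(1-\beta)T}+10\nu\Big[1+\ln\Big(1+\frac{(1-\beta)T}4\Big)\Big].\tag{10}$$

By convexity and $\Delta\le LR^2/2$, (9) implies (1), on a larger range of steps. It halves the sampling and accumulator terms, and divides the parameter term by at least $(1+2\beta^2)/(1-\beta)$.

## 5 Implementation Details

Both schedules consist of scalars computed before training and need no additional vector storage.

Microbatching can remove the logarithm from the last term of (4). Use $N_t=\lceil N\sqrt{T/(T-t+1)}\rceil$ microbatches at step $t$, which is at most $3NT$ in total. The proof of (4) then replaces that term by

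$$\frac{\bar\sigma^2}L\sum_{n=1}^T\rho_{n-1}\sqrt{n/T}\le\frac{4\bar\sigma^2}L,$$

since $\rho_{n-1}\le2/n$.

The logarithm from parameter rounding depends on fixing the number of writes in advance. By (9), stopping at a uniformly random time avoids it in expectation.

## 6 Conclusions

Under the LPMM assumptions, parameter rounding imposes a logarithmic last-iterate cost that no conic schedule removes. We found this cost exactly for long runs and up to constants for all runs.

The lower bound uses high dimension and a worst-case unbiased quantizer. It makes no claim about stochastic rounding on a particular grid, error feedback, weight decay or coordinatewise preconditioning. We have not determined the exact value for short runs or noisy gradients, or whether the term $\bar\sigma\sigma_p\ln T$ in (7) is necessary.

## References

Anonymous. Training neural networks with low-precision model memory. Manuscript under review.

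G. Beretta, T. Cesari, R. Colomboni, A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

O. Devolder, F. Glineur, Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.

Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

E. Ghadimi, H. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

B. Grimmer, K. Shu, A. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.

N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

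G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: a deeper understanding. *NeurIPS*, 2017.

X. Li, M. Liu, F. Orabona. On the last iterate convergence of momentum methods. *ALT*, 2022.

Z. Li, C. De Sa. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.

Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101, 2026.

T. Rotaru, F. Glineur, P. Patrinos. Exact worst-case convergence rates of gradient descent. Preprint, 2024.

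O. Sebbouh, R. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

M. Teboulle, Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.*, 2023.

G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. Wilson, C. De Sa. SWALP: stochastic weight averaging in low-precision training. *ICML*, 2019.

M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 2025.

## A Proofs of the Lemmas and Theorems

We normalize $f_*=0$ and write $\mathbb E_t$ for expectation given the first $t$ steps. Every $L$-smooth convex function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{11}$$

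### A.1 Proof of Lemma 1

One step produces $N$ sampling errors, $N$ accumulator errors, one momentum error and one parameter error. Each is centered given everything before it, so in chronological order they are martingale differences. The sampling and accumulator errors sum to $N\zeta_t$. Orthogonality of martingale differences gives all the claims. ∎

### A.2 Proof of Lemma 2

Equation (3) gives $1/\rho_n=1/\rho_{n-1}+2-\rho_n$, and $0<\rho_n\le\frac12$ for $n\ge1$. Summing proves both bounds. It also gives

$$1/\rho_n=2n+\tfrac12-\sum_{k=1}^n\rho_k=2n+O(\ln(n+1)).$$

Hence $\rho_n-\frac1{2n}=O(n^{-2}\ln(n+1))$, which is summable. ∎

### A.3 Proof of Theorem 1(a)

Replacing $f$ by $f/L$ and $\bar\sigma$ by $\bar\sigma/L$, we may assume $L=1$. Put $q_t=\rho_{T-t}$, so that $q_T=2$ and $q_t=q_{t+1}(1-q_t)^2$. Write $g_t=\nabla f(\theta_t)$. By Lemma 1,

$$\theta_{t+1}=\theta_t-(2-q_t)g_t+\xi_{t+1},\qquad\mathbb E_t\xi_{t+1}=0,\qquad\mathbb E_t\|\xi_{t+1}\|^2\le\sigma_p^2+4\bar\sigma^2.$$

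Let $\hat f=f-\frac12\|\nabla f\|^2$. Inequality (11) can be rewritten as

$$\hat f(\theta_t)\le\hat f(y)+\langle g_t,\theta_t-(y-\nabla f(y))\rangle-\|g_t\|^2.$$

Define $(u_0,\phi_0)=(\theta_*,0)$ and, for $t<T$,

$$(u_{t+1},\phi_{t+1})=(1-q_t)(u_t,\phi_t)+q_t\big(\theta_t-g_t,\hat f(\theta_t)\big).$$

Each $(u_t,\phi_t)$ is a convex combination of pairs $(y-\nabla f(y),\hat f(y))$. With $r_t=\theta_t-u_t$, it follows that

$$\hat f(\theta_t)\le\phi_t+\langle g_t,r_t\rangle-\|g_t\|^2.\tag{12}$$

Also $r_{t+1}=(1-q_t)(r_t-2g_t)+\xi_{t+1}$. Therefore

$$\phi_{t+1}\le\phi_t+q_t\langle g_t,r_t\rangle-q_t\|g_t\|^2,$$

$$\tfrac{q_{t+1}}4\mathbb E_t\|r_{t+1}\|^2=\tfrac{q_t}4\|r_t\|^2-q_t\langle g_t,r_t\rangle+q_t\|g_t\|^2+\tfrac{q_{t+1}}4\mathbb E_t\|\xi_{t+1}\|^2.$$

Adding these shows that $P_t=\phi_t+\frac{q_t}4\|r_t\|^2$ satisfies

$$\mathbb EP_T\le\tfrac{q_0}4R^2+\sum_{t=1}^T\tfrac{q_t}4\mathbb E\|\xi_t\|^2.$$

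Finally, (12) at time $T$ gives

$$f(\theta_T)\le\phi_T+\langle g_T,r_T\rangle-\tfrac12\|g_T\|^2\le\phi_T+\tfrac12\|r_T\|^2=P_T.\qquad∎$$

### A.4 Proof of Theorem 1(b)

Again take $L=1$ and $q_t=\rho_{T-t}$. The objective will be a smoothed maximum of $T+1$ pieces. Each rounding error raises a linear minorant of the last piece, and no gradient seen before time $T$ can lower it.

**Step 1: coefficients.** Let $s_0=\min\{R,\sigma_p/\sqrt{q_0}\}$ and $s_t=\sigma_p$ for $1\le t\le T$. Put $\pi_t=\sqrt{q_t/2}$, so that $\pi_T=1$ and $\pi_t=(1-q_t)\pi_{t+1}$. Set $\lambda_t=2\pi_t$ for $t<T$, and $\lambda_T=1$. Since $1/\pi_t-1/\pi_{t+1}=2\pi_t$,

$$\sum_{k=t}^T\lambda_k=1/\pi_t.\tag{13}$$

With $S_{-1}=0$, define for $0\le t<T$

$$S_t=\frac{S_{t-1}+\pi_t^3s_t^2}{1+2\pi_t^2},\qquad c_t=\pi_t(\pi_ts_t^2-2S_t),\qquad G_t^2=\frac{S_t}{\pi_t},$$

and let $G_T^2=S_{T-1}+s_T^2$. Then

$$S_t=\sum_{j\le t}\pi_jc_j,\qquad c_t=\frac{\pi_t(\pi_ts_t^2-2S_{t-1})}{1+2\pi_t^2}.$$

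Every $c_t$ is positive. This is clear for $t=0$. For $t=1$, use $2S_0\le\pi_0q_0s_0^2<\pi_1\sigma_p^2$. For $t\ge2$, positivity of $c_{t-1}$ gives $2S_{t-1}<\pi_{t-1}\sigma_p^2<\pi_t\sigma_p^2$.

Let $A$ be the lower triangular matrix indexed by $0,\dots,T$ with

$$A_{kt}=c_t\ \ (k>t),\qquad A_{tt}=c_t+G_t^2\ \ (t<T),\qquad A_{TT}=s_T^2.$$

The definitions and (13) give, for every column $t$ and row $k$,

$$\sum_k\lambda_kA_{kt}=\pi_ts_t^2,\qquad\sum_tA_{kt}\pi_t=\lambda_kG_k^2.$$

Put $C_{kt}=A_{kt}/s_t$. Cauchy–Schwarz, as in the Schur test, shows that for every vector $v$,

$$\|C^\top v\|^2\le\sum_t\frac1{s_t^2}\Big(\sum_k\lambda_kA_{kt}\Big)\Big(\sum_k\frac{A_{kt}v_k^2}{\lambda_k}\Big)=\sum_kG_k^2v_k^2.$$

Hence there are vectors $w_0,\dots,w_T\in\mathbb R^{d-T-1}$ with

$$\langle w_j,w_k\rangle=G_k^2\,\mathbf 1_{j=k}-(CC^\top)_{jk}.\tag{14}$$

Column $0$ of $A$ is strictly positive, so equality in Cauchy–Schwarz forces $v$ to be a multiple of $\lambda$. In particular, $w_0,\dots,w_{T-1}$ are linearly independent.

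**Step 2: the instance.** Write $\theta=(x,y)$ with $x=(x_0,\dots,x_T)$, and let $\delta_t$ be the unit vector along $x_t$. Define

$$\ell_k(\theta)=\sum_{t\le k}C_{kt}|x_t|+\langle w_k,y\rangle,\qquad\varphi=\max\{0,\ell_0,\dots,\ell_T\},$$

$$f(\theta)=\min_u\big\{\varphi(u)+\tfrac12\|\theta-u\|^2\big\}.$$

As a Moreau envelope, $f$ is convex and $1$-smooth. Its gradient is $\theta-\hat\theta$, where the proximal point $\hat\theta$ is the minimizing $u$. Its minimum is $f(0)=0$. Take $\theta_0=R\delta_0$.

Let $V_t=\operatorname{span}\{\delta_j,(0,w_j):j\le t\}$, with $V_{-1}=\{0\}$. For $\theta\in V_{T-1}$, let $j\ge0$ be the least index with $\theta\in V_j$, and put $Q_p(\theta)=\theta\pm\sigma_p\delta_{j+1}$ with a fair sign. Elsewhere let $Q_p$ be the identity. This quantizer satisfies Assumptions 4–5.

Every subgradient of $\ell_j$ lies in $V_j$ and has the form

$$a_j=\big((\tau_iC_{ji})_i,\ w_j\big),\qquad|\tau_i|\le1.\tag{15}$$

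**Step 3: later pieces stay hidden.** Suppose $t<T$ and $\theta\in V_{t-1}+x_t\delta_t$ with $|x_t|\ge s_t$. We claim that

$$\nabla f(\theta)=\sum_{j\le t}p_ja_j,\qquad p_j\ge0,\quad\sum_jp_j\le1,\tag{16}$$

for some $a_j$ of the form (15).

Let $\hat\theta=(\hat x,\hat y)$ be the proximal point of $\theta$ for $\varphi_t=\max\{0,\ell_0,\dots,\ell_t\}$. Its optimality condition expresses $\theta-\hat\theta$ as a sum of the form (16). In particular, $\hat\theta\in V_t$.

Fix $k>t$. Rows $t$ and $k$ of $C$ agree before column $t$, and $D:=C_{tt}-C_{kt}=G_t^2/s_t$. By (14),

$$\langle w_t-w_k,w_j\rangle=0\ \ (j<t),\qquad\langle w_t-w_k,w_t\rangle=G_t^2-DC_{tt}.$$

Since $|\hat x_t|\ge s_t-p_tC_{tt}$, we obtain

$$\ell_t(\hat\theta)-\ell_k(\hat\theta)=D|\hat x_t|-p_t(G_t^2-DC_{tt})\ge(1-p_t)G_t^2\ge0.$$

Thus $\varphi(\hat\theta)=\varphi_t(\hat\theta)$. As $\varphi\ge\varphi_t$ everywhere, $\hat\theta$ is also the proximal point for $\varphi$. This proves (16).

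**Step 4: the trajectory.** We show by induction that, for some signs $\varepsilon_j$,

$$\theta_t=R\delta_0+\sigma_p\sum_{j=1}^t\varepsilon_j\delta_j-\sum_{j<t}h_{t,j}\nabla f(\theta_j).\tag{17}$$

If this holds up to time $t<T$, Step 3 applies successively to $\theta_0,\dots,\theta_t$. By (2), the next input of $Q_p$ lies in $V_t$.

For $t\ge1$, this input equals $\varepsilon_t\sigma_p\delta_t-h_{t+1,t}p_ta_t$ modulo $V_{t-1}$. If $h_{t+1,t}p_t=0$, its $x_t$-coordinate is nonzero. Otherwise its $w_t$-coefficient is nonzero. In both cases it lies outside $V_{t-1}$. So $Q_p$ adds $\pm\sigma_p\delta_{t+1}$, as it also does for $t=0$. This completes the induction.

**Step 5: the final value.** Set $\varepsilon_0=1$ and $a=((\varepsilon_tC_{Tt})_t,w_T)$. Then $\|a\|^2=G_T^2$ and $\varphi\ge\langle a,\cdot\rangle$, so $f\ge\langle a,\cdot\rangle-G_T^2/2$.

For $j<T$, (14) and (15) give

$$\langle a,a_j\rangle\le(CC^\top)_{Tj}+\langle w_T,w_j\rangle=0.$$

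Hence $\langle a,\nabla f(\theta_j)\rangle\le0$ for all $j<T$. Using (17) and $h_{T,j}\ge0$,

$$f(\theta_T)\ge c_0\Big(\frac R{s_0}-1\Big)+\sum_{t<T}c_t+\frac{s_T^2-S_{T-1}}2.\tag{18}$$

By definition, $\pi_t^2s_t^2=c_t+2\pi_tS_t$ for $t<T$. By (13),

$$\sum_{t<T}2\pi_tS_t=\sum_{j<T}\pi_jc_j\Big(\frac1{\pi_j}-1\Big)=\sum_{j<T}c_j-S_{T-1}.$$

The last two terms of (18) therefore sum to

$$\frac12\sum_{t=0}^T\pi_t^2s_t^2=\frac14\big(q_0s_0^2+\Sigma_T\sigma_p^2\big).$$

Finally, $c_0=q_0s_0^2/(2+2q_0)\ge q_0s_0^2/4$. Thus $f(\theta_T)\ge\frac14(q_0s_0R+\Sigma_T\sigma_p^2)$, which is (5). With $\bar\sigma=0$, the method of part (a) is conic, so the formula for $\mathcal V_T$ follows. ∎

*Unique minimizer.* Replace the piece $0$ in $\varphi$ by $\mu\|\theta\|$. This makes the origin the unique minimizer and can only increase $f$. On each original run, $\varphi(\hat\theta_t)\ge\langle a,\hat\theta_t\rangle\ge c_0>0$ for all $t<T$. Its proximal points, observed values and gradients are therefore unchanged once $\mu$ is small enough. Hence (5) holds with probability tending to one as $\mu\to0$, which gives the same minimax bound.

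### A.5 Proof of Corollary 1

For the upper bound, use (4) with $\bar\sigma=0$ and $T=\lceil R^2/\sigma_p^2\rceil$. For the lower bound, put $x=\sqrt{\rho_T}R/\sigma_p$. Lemma 2 gives $\Sigma_T=\ln(R/\sigma_p)-\ln x+O(1)$. Substitute this into (5) and use $\min\{x^2,x\}\ge\ln x$. ∎

### A.6 Proof of Theorem 2

Put $\omega=\gamma\bar\sigma^2+\sigma_p^2/\gamma$ and $v_t=-\gamma m_t/N$. Define

$$x_t=\theta_t-\beta_{t+1}v_t,\qquad z_t=x_t+H_{t+1}\beta_{t+1}v_t\ \ (t<T),\qquad\bar z_t=x_t+(H_t-1)v_t\ \ (t\ge1).$$

Then $x_0=z_0=\theta_0$ and $x_T=\theta_T$. With $g=\nabla f(\theta_{t-1})$, the updates give

$$x_t=\theta_{t-1}-\gamma(g+\zeta_t)+e_t,$$

$$\bar z_t=z_{t-1}-\gamma H_t(g+\zeta_t)-\gamma(H_t-1)\zeta'_t+e_t.$$

Let $u$ be determined by the first $t-1$ steps. Lemma 1, smoothness and $\gamma L\le1$ imply

$$\mathbb E_{t-1}f(x_t)\le f(\theta_{t-1})-\tfrac\gamma2\|g\|^2+\tfrac\omega2,$$

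$$\frac{\mathbb E_{t-1}\|\bar z_t-u\|^2-\|z_{t-1}-u\|^2}{2\gamma}\le-H_t\langle g,z_{t-1}-u\rangle+\frac{H_t^2}2\big(\gamma\|g\|^2+\omega\big).$$

We have $z_{t-1}-u=(H_t-1)(\theta_{t-1}-x_{t-1})+(\theta_{t-1}-u)$. Add $H_t^2$ times the first inequality to the second and use convexity:

$$\mathbb E_{t-1}\Big[H_t^2f(x_t)+\frac{\|\bar z_t-u\|^2}{2\gamma}\Big]\le(H_t^2-H_t)f(x_{t-1})+H_tf(u)+\frac{\|z_{t-1}-u\|^2}{2\gamma}+H_t^2\omega.\tag{19}$$

For $1\le t<T$, let $\kappa_t=W_{t+1}/W_t$. Since $H_{t+1}^2-H_{t+1}\le(H_{t+1}-\frac12)^2\le H_t^2$, we have $\kappa_t\le1$. By (6), $z_t=\kappa_t\bar z_t+(1-\kappa_t)x_t$.

Move the comparator in the same way: $u_0=\theta_*$ and $u_t=\kappa_tu_{t-1}+(1-\kappa_t)x_t$. With $B_t=\sum_{j=t+1}^TH_j$, set

$$P_t=(W_{t+1}-B_t)f(x_t)+B_tf(u_t)+\frac{\|z_t-u_t\|^2}{2\gamma},$$

$$\bar P_t=H_t^2f(x_t)+B_tf(u_{t-1})+\frac{\|\bar z_t-u_{t-1}\|^2}{2\gamma}.$$

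Inequality (19) with $u=u_{t-1}$ gives $\mathbb E\bar P_t\le\mathbb EP_{t-1}+H_t^2\omega$. Convexity gives $P_t\le\kappa_t\bar P_t$, because $W_{t+1}-\kappa_tB_t=\kappa_tH_t^2$ and $z_t-u_t=\kappa_t(\bar z_t-u_{t-1})$. Dividing by $W_t$ and telescoping,

$$\mathbb Ef(\theta_T)\le\frac{\mathbb E\bar P_T}{W_T}\le\frac{R^2}{2\gamma W_1}+\omega\sum_{t=1}^T\frac{H_t^2}{W_t}.$$

For $n=T-t+1$, we have $H_t\le1+hn$ and

$$W_t\ge n+h\sum_{i=0}^{n-1}\min\{i,n-1-i\}\ge n+\frac{hn(n-2)}4\ge\frac{n(1+hn)}4.$$

Write $G=Ls+\bar\sigma$, so that $\gamma=s/G$ and $\omega\le2sG$. Then

$$\mathbb Ef(\theta_T)\le\frac{2R^2}{\gamma hT^2}+4\omega\big(hT+\ln(eT)\big)\le8G\Big(\frac R{\sqrt T}+s\ln(eT)\Big).$$

If $s=\sigma_p$, this implies (7). Otherwise $s=RT^{-3/2}$, and $\ln(eT)\le T$ bounds the right side by $16(LR^2/T^2+\bar\sigma R/\sqrt T)$. This proves (7) and the upper bound in (8).

By (5) and Lemma 2, $\mathcal V_T$ is at least a constant times the last two terms of (8). For the first term, take $Q_p$ to be the identity. Then $\theta_t-\theta_0$ lies in the span of the past gradients. In dimension $2T+1$, some $L$-smooth convex quadratic forces every such method to have error at least $3LR^2/(32(T+1)^2)$ (Nesterov, 2004, Theorem 2.1.7). ∎

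### A.7 Proof of Theorem 3

Put $\gamma=\alpha N$, $b=\beta/(1-\beta)$, $v_t=-\alpha m_t$, $g_t=\nabla f(\theta_t)$ and $z_t=\theta_t+bv_t$. This is the auxiliary sequence of Ghadimi et al. (2015) and the LPMM paper, with the stored velocity in place of $\theta_t-\theta_{t-1}$. It satisfies

$$z_{t+1}=z_t-\eta(g_t+\zeta_{t+1}+\zeta'_{t+1})+e_{t+1}.$$

For $u$ determined by the first $t$ steps, it follows that

$$\frac{\mathbb E_t\|z_{t+1}-u\|^2-\|z_t-u\|^2}{2\eta}\le-\langle g_t,\theta_t-u\rangle-b\langle g_t,v_t\rangle+\frac\eta2\|g_t\|^2+\frac{\eta\bar\sigma^2}2+\frac{\sigma_p^2}{2\eta}.\tag{20}$$

**The average.** Take $u=\theta_*$. By (11), $\langle g_t,\theta_t-\theta_*\rangle\ge f(\theta_t)+\frac\eta2\|g_t\|^2$. For $t\ge1$ we have $\theta_t-v_t=\theta_{t-1}+e_t$, so convexity and smoothness give

$$-\mathbb E\langle g_t,v_t\rangle\le\mathbb Ef(\theta_{t-1})-\mathbb Ef(\theta_t)+L\sigma_p^2/2.$$

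Since $v_0=0$, summing (20) proves (9).

**The last iterate.** Let $H=4/(1-\beta)$, $K_t=\frac{3\beta}{8\gamma}\|v_t\|^2$ and $F_t=f(\theta_t)+K_t$. Put $w=\beta v_t-\gamma g_t$. Smoothness and $\gamma L\le1-\beta$ give

$$\mathbb E_tF_{t+1}-F_t\le\langle g_t,w\rangle+\frac{1-\beta/4}{2\gamma}\|w\|^2-K_t+\frac{\gamma\bar\sigma^2+L\sigma_p^2}2.$$

Expand $w$ and multiply by $H$. The coefficient of $\|v_t\|^2$ becomes $-\beta(3-\beta)/(2\gamma)$, so

$$H(\mathbb E_tF_{t+1}-F_t)\le b\beta\langle g_t,v_t\rangle-2\eta\|g_t\|^2-\frac\beta\gamma\|v_t\|^2+2\eta\bar\sigma^2+2(1+b)L\sigma_p^2.$$

Add this to (20). The remaining cross term obeys $-\beta\langle g_t,v_t\rangle\le\frac\beta{2\gamma}\|v_t\|^2+\frac\eta2\|g_t\|^2$. Convexity and $L\le1/\eta$ then yield

$$\mathbb E_t\Big[\frac{\|z_{t+1}-u\|^2}{2\eta}+HF_{t+1}\Big]\le\frac{\|z_t-u\|^2}{2\eta}+(H-1)F_t+f(u)+5\nu.\tag{21}$$

Define the suffix averages

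$$M_t=\frac{\mathbb E\big[HF_T+\sum_{j=t}^{T-1}F_j\big]}{T-t+H}.$$

Summing (21) from time $0$ with $u=\theta_*$ gives $M_0\le\frac{R^2}{2\eta T}+\frac{H\Delta}T+5\nu$.

Next sum from time $t$ with $u=\theta_t$. Since $\|z_t-\theta_t\|^2/(2\eta)\le HK_t$, we get $M_t\le\mathbb EF_t+5\nu$ whenever $T-t\ge H$. For those $t$,

$$M_{t+1}-M_t=\frac{M_t-\mathbb EF_t}{T-t+H-1}\le\frac{5\nu}{T-t+H-1}.$$

Let $t^*\ge0$ be the first time with $T-t^*<H$. Then $M_{t^*}\le M_0+5\nu\ln(1+T/H)$. Since every $F_j$ is nonnegative, $\mathbb Ef(\theta_T)\le\mathbb EF_T\le2M_{t^*}$. This proves (10). ∎
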